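\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\wh}{\widehat}
\newcommand{\rF}{{\rm F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Fit}{Fit}
\DeclareMathOperator{\Lift}{Lift}

\title{Block Gauss--Seidel rates govern linear least squares problems with partially observed data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
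\maketitle

\begin{abstract}
We study the linear least squares problem in $n$ unknowns when the entries of $A$ and $b$ are observed independently with known probabilities $p$ and $q$. We relate its difficulty to the convergence rate $\eta$ of the randomized block Gauss--Seidel method on $[A\ b]$ whose column blocks are distributed like the observed part of a row. Let $[A\ b]$ be a fixed tall matrix of full column rank, with bounded coherence and a bounded fourth-moment constant. We give a polynomial-time method whose relative excess squared residual after $k$ incomplete rows is $O(n/(\eta^2k))$, once $k$ exceeds $\widetilde O(n/\eta^2)$. The condition number enters only through a logarithm in this threshold. A companion bound covers consistent systems. For Gaussian rows with any nonsingular covariance, the error of the method is within a factor $1+O(\eps)$ of the local minimax error after $\widetilde O(n/(\eta^2\eps^3))$ rows. In that model, order $1/\eta$ rows are necessary near every covariance, and order $n/\eta^2$ rows near some.

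\medskip
{\bf Keywords}. linear least squares problem, partially observed data, block Gauss--Seidel, Harris inequality, local minimax error

{\bf AMS subject classifications}: 65F10, 65F20, 68W20, 62D10
\end{abstract}

\section{Introduction}

Randomized Kaczmarz \cite{SV}, randomized coordinate descent \cite{LL} and their block versions \cite{GR} solve large linear problems by looking at a few rows or columns at a time. They choose what to look at. When data are partially observed, the choice has been made for us, and it is different in every row.

Let $A\in\R^{m\times n}$ have full column rank and let $b\in\R^m$. Each entry of $A$ is observed with probability $p>0$ and each entry of $b$ with probability $q>0$, all independently. The mask is drawn once. The mask, $p$ and $q$ are known. Following Du and Sun \cite{DS}, we consider the problem
\begin{equation}\label{pls}
\mbox{from the observed entries, approximate}\quad A^\dag b=\mathop{\rm argmin}_{x\in\R^n}\|Ax-b\|_2 .
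\end{equation}

Ma and Needell \cite{MN} (for $q=1$) and Du and Sun \cite{DS} fill the gaps with zeros and remove the bias of the resulting stochastic gradient. Their analyses treat the mask as redrawn at each step. Sportisse et al.\ \cite{SBDJ} pointed this out for \cite{MN} and studied a single averaged pass. The same correction underlies work on sparse regression \cite{LW,WWBS} and covariance estimation \cite{Lo}, and rates that are sharp in $p$ have been obtained for well-conditioned designs \cite{RB}. The correction has an additive error on the scale of the column norms, so it needs many rows to resolve small singular values. A polynomial dependence on the condition number also appears for censored Gaussian data \cite{BDGW}. Likelihood and semiparametric methods \cite{HH,DLR,RRZ} are efficient as $m\to\infty$, but that classical theory gives neither a number of rows nor a running time. This leaves a basic question: which property of $[A\ b]$ decides whether (\ref{pls}) can be solved from a moderate number of rows?

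Our answer comes from a method for fully observed data. Let $S$ be a random set of columns, distributed like the set of observed positions in one row. The randomized block Gauss--Seidel step is
$$x\leftarrow x+I_{:,S}(A_{:,S})^\dag(b-Ax).$$
In the worst case it multiplies the mean of $\|A(x-A^\dag b)\|_2^2$ by $1-\eta$, where $\eta$ is the smallest eigenvalue, on the range of $A$, of the expected projector onto the range of $A_{:,S}$ \cite{GR}. The rate $\eta$ depends only on the Gram matrix. We write $\eta(G_A)$ for the rate of $A$ and $\eta(G)$ for the rate of $[A\ b]$. The rate can stay of order $p$ while the condition number tends to infinity (Proposition \ref{size}).

{\it Main contributions}. Below, $\gamma$ is a fourth-moment constant of the rows and $\nu$ is $m$ times the largest leverage score of $[A\ b]$. Both are invariant under changes of basis, and $\gamma\le\nu$. For Gaussian rows, $\gamma=2$ and $\nu=\widetilde O(n)$. The notation $\widetilde O$ hides logarithms, including that of the condition number.
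\begin{itemize}
\item[(i)] For every fixed $[A\ b]$ of full column rank, a polynomial-time method that reads $k\le m/2$ incomplete rows has relative excess squared residual $O(\gamma n/(\eta(G)^2k))$, once $k$ exceeds $\widetilde O((\gamma n+\nu)/\eta(G)^2)$. The bound holds in the mean, outside an event of small probability. A second bound, in terms of $\eta(G_A)$ and the residual after one Gauss--Seidel step, also covers consistent systems (Theorem \ref{main}). On the way, the method computes a multiplicative spectral approximation of the Gram matrix (Theorem \ref{gram}).
\item[(ii)] For Gaussian rows with any nonsingular covariance $G$, the same method attains the local minimax error up to a factor $1+O(\eps)$, once $k$ exceeds $\widetilde O(n/(\eta(G)^2\eps^3))$ (Theorem \ref{sharp}). The comparison is with all estimators, whatever their cost.
\item[(iii)] For Gaussian rows, order $1/\eta(G)$ rows are necessary near {\it every} nonsingular $G$, and order $n/\eta(G)^2$ rows are necessary near some $G$ (Theorem \ref{lower}).
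\end{itemize}
Consider Gaussian rows for which the logarithm of the condition number is polynomial in $n$. By (i) and (iii), a nearly minimal residual can be reached from polynomially many incomplete rows, uniformly near $G$, {\it if and only if} block Gauss--Seidel on the complete data converges in polynomially many steps.

Two ideas drive the proofs. The rate $\eta$ concerns linear functions of a row, while the normal equations are quadratic. A tensor form of the Harris inequality \cite{Ha} passes from one to the other with no loss in $p$. Secondly, the right weights for the rows depend on the unknown Gram matrix. We approach that matrix from above, through matrices that all have a good rate, by a monotone iteration.

Several ingredients are known. Our inner step is the scoring step for incomplete normal data \cite{HH}. Lemma \ref{basic}(b) is the identity behind additive subspace correction methods \cite{Xu}. A link between missing information and the speed of an iteration is classical for the EM algorithm \cite{DLR}. The insensitivity of block methods to large outlying singular values was exploited in \cite{DY}.

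{\it Organization of this paper}. Section 2 presents the method and its analysis. Section 3 proves that it is optimal. Section 4 lists limitations and open questions.

{\it Notation}. We put $d=n+1$ and $[n]=\{1,\ldots,n\}$. The vectors $e_j$ form the standard basis, and $\R^n$ is identified with the vectors of $\R^d$ whose last entry is zero. For a $d\times d$ matrix $V$, the leading $n\times n$ block is $V_A$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_V^2=x^\top Vx$, $\langle K,H\rangle=\tr(KH)$ for symmetric matrices, and $\sym(X)=(X+X^\top)/2$. The order $\preceq$ is the positive semidefinite order, also for operators on symmetric matrices. The letters $C$ and $c$ denote positive constants, absolute unless stated otherwise, which may change from line to line.

\section{A reweighted stochastic method for partially observed data}

The method reads $k$ rows $z_1^\top,\ldots,z_k^\top$ of $[A\ b]$, each only once. We treat two models together.
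\begin{itemize}
\item[(M1)] The matrix $[A\ b]$ is fixed, its rows are read in uniformly random order, and $k\le m/2$. We put $G=[A\ b]^\top[A\ b]/m$.
\item[(M2)] The rows are independent $N(0,G)$ vectors.
\end{itemize}
In both models the sets $S_1,\ldots,S_k\subseteq[d]$ of observed positions are independent copies of a random set $S$, and they are independent of $z_1,\ldots,z_k$. We assume $G_A\succ0$ and put
$$x_\star=G_A^{-1}G_{[n],d},\qquad u=\begin{bmatrix}-x_\star\\1\end{bmatrix},\qquad \sigma^2=u^\top Gu .$$
In (M1) we have $x_\star=A^\dag b$, $\|x\|_{G_A}^2=\|Ax\|^2/m$ and $\sigma^2=\|Ax_\star-b\|^2/m$. If $\sigma>0$, the relative excess squared residual of $x$ is
$$\Delta_G(x)=\|x-x_\star\|_{G_A}^2/\sigma^2 .$$

Let $z$ be distributed like $z_1$, and let $\gamma$ be the least number such that
\begin{equation}\label{gamma}
\E\langle K,zz^\top-G\rangle^2\le\gamma\|G^{1/2}KG^{1/2}\|_\rF^2\quad\mbox{for all symmetric }K .
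\end{equation}
Fix a failure probability $\delta\in(0,1/2)$. In (M1) let $\nu$ be the maximum of $z^\top G^\dag z$ over the rows. The Cauchy--Schwarz inequality gives $\gamma\le\nu$. In (M2) we have $\gamma=2$, and we put $\nu=2d+12\log(k/\delta)$, so that $\Prob(z^\top G^\dag z>\nu)\le(\delta/k)^4$ by the usual $\chi^2$ tail bound. In both models $\nu\ge n$.

For $V\succ0$ define
$$V^S=I_{:,S}(V_{S,S})^{-1}(I_{:,S})^\top,\qquad \Phi(V)=(\E V^S)^{-1},\qquad \eta(V)=\lambda_{\min}\big(V^{1/2}\,\E V^S\,V^{1/2}\big),$$
with $V^\emptyset=0$. For an $n\times n$ matrix we use the same definitions with $S\cap[n]$ in place of $S$. The matrix $V^{1/2}V^SV^{1/2}$ is the orthogonal projector onto the span of the columns of $V^{1/2}$ indexed by $S$. Hence $\eta(V)$ is the Gauss--Seidel rate of any matrix with Gram matrix $V$.

The vector $V^{S_i}z_i$ involves only observed entries. Given a weight matrix $V$ and a batch of new rows, let $\Fit(V)$ be the symmetric solution $X$ of the linear system
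\begin{equation}\label{fit}
\sum_{i\in{\rm batch}}V^{S_i}\,(X-z_iz_i^\top)\,V^{S_i}=0 .
\end{equation}
For $V=I$ this estimates each entry of $G$ from the rows in which both factors are observed. It is then the correction of \cite{MN,DS}, with counts in place of probabilities.

If $V\succeq G$ and $V$ has a good rate, the error of $\Fit(V)$ is a small multiple of $V$. This gives a smaller upper bound $B$ for $G$. We cannot simply repeat the step, because nothing guarantees that the rate of $B$ is as good as that of $V$. Algorithm 1 repairs this. It enlarges $B$ to a matrix with a good rate, and up to a constant factor it does so minimally.

The parameters are a target rate $\theta\le\min\{p,q\}$, a bound $\Lambda\ge\|G\|$, a number of rounds $T\ge1$, and an accuracy $\eps\le1/40$.

\begin{center}
\begin{tabular*}{150mm}{l}
\toprule {\bf Algorithm 1:} $\Lift(B)$\\ \midrule
\quad Put $J=T+3$, $N=\lceil CJ^2\theta^{-1}\log(k/\delta)\rceil$ and $U_0=8\Lambda I$\\
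\quad {\bf for} $j=0,1,\ldots,J-1$ {\bf do}\\
\qquad Simulate independent copies $S'_1,\ldots,S'_N$ of $S$\\
\qquad Set $U_{j+1}=B+\frac\theta2\big(1+\frac1{8J}\big)\Big(\frac1N\sum_{i=1}^NU_j^{S_i'}\Big)^{-1}$\\
\quad Return $U_J$\\
\bottomrule
\end{tabular*}
\end{center}

\begin{center}
\begin{tabular*}{150mm}{l}
\toprule {\bf Algorithm 2:} Reweighted method for problem (\ref{pls})\\ \midrule
\quad Put $\ell=\lfloor\eps k/(T+1)\rfloor$ and $V_0=\Lambda I$\\
\quad {\bf for} $j=1,2,\ldots,T+1$ {\bf do}\\
\qquad Read $\ell$ new rows and set $B_j=\Fit(V_{j-1})+2\eps V_{j-1}$\\
\qquad If $j\le T$, set $V_j=\Lift(B_j)$\\
\quad Read the remaining $k-(T+1)\ell$ rows and set $\wh G=\Fit(B_{T+1})$\\
\quad Return $\wh x=\wh G_A^{-1}\wh G_{[n],d}$\\
\bottomrule
\end{tabular*}
\end{center}

If a required inverse does not exist, the method returns $0$. We will assume
\begin{equation}\label{rows}
k\ \ge\ C_0\,\frac{(\gamma d+\nu)\,T\log(k/\delta)}{\eps^3\theta^2},
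\end{equation}
where $C_0$ is a large absolute constant. The number of arithmetic operations is then polynomial in $k$. The rate of the instance need not be known: one may take for $\theta$ the smallest value allowed by (\ref{rows}).

\subsection{Convergence analysis}

We use two published tail bounds.
\begin{itemize}
\item {\it Matrix Chernoff} \cite{Tr}. Let $Y_i$ be independent positive semidefinite $D\times D$ matrices with $\|Y_i\|\le R$ and $Y=\sum_i\E Y_i\succeq\mu I$. For $0<\beta<1$, we have $(1-\beta)Y\preceq\sum_iY_i\preceq(1+\beta)Y$ except with probability $2D\exp(-\beta^2\mu/(3R))$.
\item {\it Matrix Bernstein} \cite{Tr}, \cite[Corollary 10.3]{MJCFT}. Let $z_1,\ldots,z_\ell$ be i.i.d., or drawn without replacement from a finite population. Let $X_i(\cdot)$ be symmetric $d\times d$ matrix functions with $\E X_i(z_i)=0$, $\|X_i\|\le R$ and $\|\sum_i\E X_i(z_i)^2\|\le v$. Then $\|\sum_iX_i(z_i)\|\le t$ except with probability $2d\exp(-t^2/(12v+6Rt))$.
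\end{itemize}

Lemmas \ref{basic} and \ref{harris} are properties of the random set $S$. Lemmas \ref{lemfit} and \ref{lemlift} analyze the two steps of Algorithm 2.

\begin{lemma}\label{basic} Let $V\succ0$.
\begin{itemize}
\item[(a)] In the order $\preceq$, the matrix $V^S$ increases with $S$ and decreases with $V$. Moreover $V^SVV^S=V^S$.
\item[(b)] For every vector $f$,
$$\|f\|_{\Phi(V)}^2=\min\big\{\E\|w_S\|_V^2:\ \supp w_S\subseteq S,\ \E w_S=f\big\}.$$
\item[(c)] The map $\Phi$ is increasing and positively homogeneous, and $\eta(V)$ is the largest $\eta$ with $\eta\Phi(V)\preceq V$. We have $\eta(I)=\min\{p,q\}$. If $V\preceq V'\preceq tV$, then $\eta(V')\ge\eta(V)/t$.
\end{itemize}
\end{lemma}
\begin{proof}
Completing the square gives
\begin{equation}\label{var}
y^\top V^Sy=\max\{2y^\top w-\|w\|_V^2:\ \supp w\subseteq S\},
\end{equation}
with maximizer $w=V^Sy$. This proves the monotonicity in (a), and the identity is immediate. For (b), put $y=\Phi(V)f$. By (\ref{var}), every feasible family satisfies $\E\|w_S\|_V^2\ge2y^\top f-y^\top\Phi(V)^{-1}y=\|f\|_{\Phi(V)}^2$. The family $w_S=V^Sy$ is feasible and gives equality. The first statements of (c) follow from (a) and the definitions. Finally, $\Phi(V')\preceq t\Phi(V)\preceq tV'/\eta(V)$.
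\end{proof}

The expected operator of the system (\ref{fit}) is $\cF_V(H)=\E[V^SHV^S]$. It acts on symmetric matrices. With $P_S=V^{1/2}V^SV^{1/2}$, its normalized form is $\cM_V(H)=\E[P_SHP_S]$.

\begin{lemma}\label{harris} Let $V\succ0$. Then $\eta(V)^2I\preceq\cM_V\preceq I$, and every symmetric $K$ satisfies
\begin{equation}\label{Finv}
\|V^{1/2}KV^{1/2}\|_\rF^2\le\langle K,\cF_V^{-1}K\rangle\le\|\Phi(V)^{1/2}K\Phi(V)^{1/2}\|_\rF^2 .
\end{equation}
If $V\preceq W$, then $\cF_V\succeq\cF_W$.
\end{lemma}
\begin{proof}
Let $\xi_j$ be the indicator of $j\in S$, with mean $p_j$. Reveal $\xi_1,\ldots,\xi_d$ in turn. The martingale differences of $V^S$ are $(\xi_j-p_j)D_j$, where
$$D_j=\E\big[V^{S\cup\{j\}}-V^{S\setminus\{j\}}\ \big|\ \xi_1,\ldots,\xi_{j-1}\big].$$
By Lemma \ref{basic}(a), $D_j\succeq0$. Cross terms between martingale differences have mean zero, so
$$\E[V^S\otimes V^S]-\E V^S\otimes\E V^S=\sum_{j=1}^dp_j(1-p_j)\,\E[D_j\otimes D_j]\succeq0 .$$
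The Kronecker product is increasing in each positive semidefinite factor. Since $V^S\preceq V^{-1}$, we obtain
$$\eta(V)^2\,V^{-1}\otimes V^{-1}\preceq\Phi(V)^{-1}\otimes\Phi(V)^{-1}\preceq\cF_V\preceq V^{-1}\otimes V^{-1}.$$
All these operators preserve the symmetric matrices. Normalizing gives the bounds for $\cM_V$, and inverting gives (\ref{Finv}). The last statement follows from $V^S\succeq W^S$.
\end{proof}

\begin{lemma}\label{lemfit} Let $V$ be computed before a batch of $\ell$ new rows is read, and let $X=\Fit(V)$. Suppose that $0<\theta'\le1$ and $\ell\ge C(\gamma d+\nu)\log(k/\delta)/(\eps\theta')^2$. Let $\Omega_0$ be the event that $V\succ0$, $V\succeq G$ and $\eta(V)\ge\theta'$. There is an event $\Omega_1\subseteq\Omega_0$ with $\Prob(\Omega_0\setminus\Omega_1)\le\delta/k^2$ on which
\begin{equation}\label{spec}
-\eps V\preceq X-G\preceq\eps V .
\end{equation}
Moreover, for all deterministic symmetric $K$ and all deterministic $W\succ0$ with $W\succeq G$,
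\begin{equation}\label{second}
\E\big[\one_{\Omega_1}\one_{\{V\preceq W\}}\langle K,X-G\rangle^2\big]\le\frac{c_0\gamma}{(1-\eps)\ell}\langle K,\cF_W^{-1}K\rangle,
\end{equation}
where $c_0=12$ in (M1) and $c_0=1$ in (M2).
\end{lemma}
\begin{proof}
Condition on the past and assume $\Omega_0$. Number the rows of the batch $1,\ldots,\ell$. Let $\wh\cF$ and $\wh\cM$ be the averages over the batch that correspond to $\cF_V$ and $\cM_V$. Each map $H\mapsto P_{S_i}HP_{S_i}$ is an orthogonal projector, and $\cM_V\succeq\theta'^2I$ by Lemma \ref{harris}. By the matrix Chernoff bound, except with probability $\delta/(4k^2)$,
\begin{equation}\label{chern}
\wh\cF\succeq(1-\eps)\cF_V\qquad\mbox{and}\qquad\wh\cM\succeq\tfrac12\theta'^2I .
\end{equation}
Condition also on masks that satisfy (\ref{chern}). This does not change the law of the rows.

Let $\bar G$ be the conditional mean of $zz^\top$ for a new row $z$. In (M2) we have $\bar G=G$, and we put $\bar\gamma=\gamma$. In (M1) at least half of the rows are unread, and we put $\bar\gamma=2\gamma$. In both cases the conditional variance of $\langle K,zz^\top\rangle$ is at most $\bar\gamma\|G^{1/2}KG^{1/2}\|_\rF^2$. By (\ref{fit}),
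$$X-\bar G=\sum_{i=1}^\ell X_i(z_i),\qquad X_i(z)=\frac1\ell\,\wh\cF^{-1}\big(V^{S_i}(zz^\top-\bar G)V^{S_i}\big).$$
Put $H=\wh\cF^{-1}K$. Using $G\preceq V$ and $V^SVV^S=V^S$, we get
\begin{equation}\label{sumvar}
\sum_i\E\langle K,X_i(z_i)\rangle^2\le\frac{\bar\gamma}{\ell^2}\sum_i\|V^{1/2}V^{S_i}HV^{S_i}V^{1/2}\|_\rF^2=\frac{\bar\gamma}{\ell}\langle H,\wh\cF H\rangle=\frac{\bar\gamma}{\ell}\langle K,\wh\cF^{-1}K\rangle .
\end{equation}

{\it The second moment.} In (M2) the terms are independent. So (\ref{second}) follows from (\ref{chern}), (\ref{sumvar}) and $\cF_V\succeq\cF_W$.

In (M1), let $g_i$ be centered functions of distinct draws from a population of size $m'$. Then $\E[g_i(z_i)g_j(z_j)]=-\E[g_i(z)g_j(z)]/(m'-1)$ for $i\ne j$. Hence $\E(\sum_ig_i(z_i))^2\le2\sum_i\E g_i(z_i)^2$, and
$$\E\langle K,X-\bar G\rangle^2\le4\gamma\ell^{-1}\langle K,\wh\cF^{-1}K\rangle .$$
If $r\le m/2$ rows were read before the batch, then
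\begin{equation}\label{drift}
\bar G-G=-\frac1{m-r}\sum_{z\ {\rm read}}(zz^\top-G).
\end{equation}
So, unconditionally, $\E\langle K,\bar G-G\rangle^2\le4\gamma m^{-1}\|G^{1/2}KG^{1/2}\|_\rF^2$. By (\ref{Finv}) and $\ell\le m/2$, this is at most $2\gamma\ell^{-1}\langle K,\cF_W^{-1}K\rangle$. The two estimates give (\ref{second}) with $c_0=2(4+2)$.

{\it The spectral norm.} Consider (M1) first, and put $Y_i=V^{-1/2}X_iV^{-1/2}$. Then
$$Y_i(z)=\frac1\ell\,\wh\cM^{-1}\big(P_{S_i}V^{-1/2}(zz^\top-\bar G)V^{-1/2}P_{S_i}\big).$$
Every row satisfies $z^\top V^{-1}z\le\nu$, so (\ref{chern}) gives $\|Y_i\|\le\|Y_i\|_\rF\le4\nu/(\ell\theta'^2)$. For a unit vector $y$, (\ref{chern}) and (\ref{sumvar}) give
$$\sum_i\E\|Y_iy\|^2=\sum_{j=1}^d\sum_i\E\langle\sym(e_jy^\top),Y_i\rangle^2\le\frac{4\gamma d}{\ell\theta'^2}.$$
The matrix Bernstein bound yields $\pm(X-\bar G)\preceq\eps V/2$, except with probability $\delta/(4k^2)$. Apply the same bound, unconditionally, to the sum (\ref{drift}) normalized by $G$ on its range. There $R=4\nu/m$ and $v=2\gamma d/m$. We get $\pm(\bar G-G)\preceq\eps G/2$, except with probability $\delta/(4k^2)$. This proves (\ref{spec}) in (M1).

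In (M2), condition each row of the batch on $z^\top G^\dag z\le\nu$. This discards an event of probability at most $\delta/k^3$. By rotational symmetry and the Cauchy--Schwarz inequality, the conditioned rows have second moment $\bar G=tG$ with $1-2k^{-2}\le t\le1$. They satisfy (\ref{sumvar}) with $\bar\gamma=2\gamma$. The bound for $X-\bar G$ above applies again, and $2k^{-2}\le\eps/2$.
\end{proof}

Call a matrix $W$ {\it admissible} if
$$W\succeq G,\qquad W\succeq2^{-T}\Lambda I,\qquad \eta(W)\ge\theta .$$
The matrix $\Lambda I$ is always admissible. The matrix $G$ is admissible if $\eta(G)\ge\theta$ and $2^T\ge\Lambda\|G^{-1}\|$.

\begin{lemma}\label{lemlift} Let $0\preceq B\preceq4\Lambda I$. Except with probability $J\delta/k^2$, the matrix $V=\Lift(B)$ satisfies $V\succ0$, $V\succeq B$ and $\eta(V)\ge\theta/4$, and
$$B\preceq tW\quad\Longrightarrow\quad V\preceq(4t+2)W\qquad\mbox{for all admissible $W$ and all $t>0$.}$$
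\end{lemma}
\begin{proof}
Consider first the exact recursion $U^\circ_0=8\Lambda I$, $U^\circ_{j+1}=B+\frac\theta2\Phi(U^\circ_j)$. Since $\theta\le\eta(I)$, we have $U^\circ_1\preceq U^\circ_0$. Since $\Phi$ is increasing, the whole sequence decreases. Thus
$$U_j^\circ\succeq B+\tfrac\theta2\Phi(U_j^\circ),$$
which gives $U^\circ_j\succeq B$ and $\eta(U^\circ_j)\ge\theta/2$ for every $j$.

Let $W$ be admissible with $B\preceq tW$. If $U^\circ_j\preceq t_jW$, then
$$U^\circ_{j+1}\preceq tW+\tfrac\theta2t_j\Phi(W)\preceq(t+t_j/2)W .$$
We may start from $t_0=2^{T+3}=2^J$. Hence $U^\circ_J\preceq(2t+1)W$.

Put $\rho=1+1/(2J)$, so that $\rho^J<2$. We show by induction that $U_j^\circ\preceq U_j\preceq\rho^jU_j^\circ$. If this holds for $j$, then $\eta(U_j)\ge\theta/4$ by Lemma \ref{basic}(c). Apply the matrix Chernoff bound with $\beta=1/(8J)$ to the projectors $U_j^{1/2}U_j^{S'_i}U_j^{1/2}$. Since $(1+\beta)/(1-\beta)\le\rho$, except with probability $\delta/k^2$ we have
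$$\Phi(U_j)\preceq(1+\beta)\Big(\frac1N\sum_iU_j^{S'_i}\Big)^{-1}\preceq\rho\,\Phi(U_j).$$
This gives the claim for $j+1$. Therefore $U^\circ_J\preceq V\preceq2U_J^\circ$, and all the assertions follow.
\end{proof}

The next theorem makes no assumption on the rate of $G$. The method competes with all admissible matrices at once, without knowing any of them.

\begin{theorem}\label{gram} Assume (M1) or (M2), and (\ref{rows}). With probability at least $1-\delta/2$, the matrix $B_{T+1}$ is positive definite, $\eta(B_{T+1})\ge\eps\theta/8$, and
$$G\preceq B_{T+1}\preceq G+39\eps W\qquad\mbox{for every admissible }W .$$
In particular, if $G$ is admissible, then $G\preceq B_{T+1}\preceq(1+39\eps)G$.
\end{theorem}
\begin{proof}
For an admissible $W$ put $t(W)=\Lambda\|W^{-1}\|\le2^T$. We show by induction that
\begin{equation}\label{inv}
V_j\succeq G,\qquad\eta(V_j)\ge\theta/4,\qquad V_j\preceq\big(12+2^{-j}t(W)\big)W\quad\mbox{for all admissible }W .
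\end{equation}
This is clear for $j=0$. Assume it for $j-1$. Lemma \ref{lemfit} with $\theta'=\theta/4$ gives
\begin{equation}\label{Bj}
G+\eps V_{j-1}\preceq B_j\preceq G+3\eps V_{j-1}.
\end{equation}
Since $3\eps\le1/8$, we get $B_j\preceq tW$ with $t=1+(12+2^{1-j}t(W))/8$. The choice $W=\Lambda I$ shows that $B_j\preceq4\Lambda I$. Lemma \ref{lemlift} now gives (\ref{inv}), because $4t+2=12+2^{-j}t(W)$.

Thus $V_T\preceq13W$, and (\ref{Bj}) with $j=T+1$ gives the bounds for $B_{T+1}$. It also gives $\eps V_T\preceq B_{T+1}\preceq2V_T$, so $\eta(B_{T+1})\ge\eps\theta/8$. The total failure probability is at most $(TJ+T+1)\delta/k^2\le\delta/2$.
\end{proof}

We can now bound the error of $\wh x$. Let
$$M=G_A^{1/2}\,\E G_A^S\,G_A^{1/2},\qquad \res(S)=\min\big\{\sigma^2+\|y-x_\star\|_{G_A}^2:\ \supp y\subseteq S\cap[n]\big\}.$$
Then $\tr(M^{-1})\le n/\eta(G_A)$. In (M1), $\res(S)$ is $1/m$ times the squared residual after one block Gauss--Seidel step from $x=0$.

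\begin{theorem}\label{main} Assume (M1) or (M2), and (\ref{rows}) with $\eps=1/40$. There is an event $\Omega$ of probability at least $1-\delta$ for which the output of Algorithm 2 satisfies the following.
\begin{itemize}
\item[(i)] If $G\succ0$, $\theta\le\eta(G)$ and $2^T\ge\Lambda\|G^{-1}\|$, then
$$\E\big[\one_\Omega\,\Delta_G(\wh x)\big]\le\frac{C\gamma n}{\eta(G)^2k}.$$
\item[(ii)] Let $G$ be possibly singular. Let $s,\alpha>0$ satisfy $\Prob(\res(S)\le s)\ge\alpha$. If
$$\theta\le\tfrac17\min\{\eta(G_A),q\alpha\}\qquad\mbox{and}\qquad2^T\ge\Lambda\big(\|G_A^{-1}\|+\|u\|^2/s\big),$$
then
$$\E\big[\one_\Omega\|\wh x-x_\star\|_{G_A}^2\big]\le\frac{C\gamma\tr(M^{-1})}{k}\left(\frac s{q\alpha}+\frac{s-\sigma^2}{\eta(G_A)}\right).$$
\end{itemize}
\end{theorem}
\begin{proof}
Let $\Omega$ be the intersection of the event of Theorem \ref{gram} with the event $\Omega_1$ of Lemma \ref{lemfit} for the last batch, where $\theta'=\theta/320$. Put $W=G+se_de_d^\top$, with $s=0$ in (i). Suppose for the moment that $W$ is admissible.

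On $\Omega$ we have $B_{T+1}\preceq2W$. Since $W_A=G_A$, (\ref{spec}) gives $\wh G_A\succeq(1-2\eps)G_A$. Let $f_1,\ldots,f_n$ be a $G_A$-orthonormal basis of $\R^n$, and put
\begin{equation}\label{Kj}
K_j=\sym(f_ju^\top).
\end{equation}
The first $n$ entries of $Gu$ vanish, so $\wh G_A(\wh x-x_\star)=((\wh G-G)u)_{[n]}$. Hence
\begin{equation}\label{xerr}
\|\wh x-x_\star\|_{G_A}^2\le(1-2\eps)^{-2}\sum_{j=1}^n\langle K_j,\wh G-G\rangle^2 .
\end{equation}
The last batch has at least $k/2$ rows. Applying (\ref{second}) with $2W$, and then (\ref{Finv}), we obtain
\begin{equation}\label{prod}
\E\big[\one_\Omega\|\wh x-x_\star\|_{G_A}^2\big]\le\frac{C\gamma}k\,\|u\|_{\Phi(W)}^2\sum_{j=1}^n\|f_j\|_{\Phi(W)}^2 .
\end{equation}
In (i), $W=G$ is admissible and $\Phi(G)\preceq G/\eta(G)$. This proves (i).

For (ii), first restrict the minimum in Lemma \ref{basic}(b) to families that do not use the last coordinate. This gives
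\begin{equation}\label{onA}
\|f\|_{\Phi(W)}^2\le\|f\|_{\Phi(G_A)}^2\le\|f\|_{G_A}^2/\eta(G_A),\qquad f\in\R^n .
\end{equation}
In particular, the sum in (\ref{prod}) is at most $\tr(M^{-1})$.

Next let $y_S$ attain $\res(S)$. Let $\mathcal A$ be the event $\res(S)\le s$, which is independent of the event $d\in S$, and put $\bar y=\E[y_S\mid\mathcal A]$. The family
$$w_S=\frac{\one_{\mathcal A}\one_{\{d\in S\}}}{q\,\Prob(\mathcal A)}\,(e_d-y_S)$$
has mean $e_d-\bar y$. On $\mathcal A$ we have $\|e_d-y_S\|_W^2=\res(S)+s\le2s$. So Lemma \ref{basic}(b) gives $\|e_d-\bar y\|_{\Phi(W)}^2\le2s/(q\alpha)$. By convexity, $\|\bar y-x_\star\|_{G_A}^2\le s-\sigma^2$. Writing $u=(e_d-\bar y)+(\bar y-x_\star)$ and using (\ref{onA}), we get
\begin{equation}\label{onu}
\|u\|_{\Phi(W)}^2\le\frac{4s}{q\alpha}+\frac{2(s-\sigma^2)}{\eta(G_A)} .
\end{equation}
Substitution in (\ref{prod}) gives the bound in (ii).

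It remains to check that $W$ is admissible. Every vector of $\R^d$ has the form $f+tu$ with $f\in\R^n$, and $\|f+tu\|_W^2=\|f\|_{G_A}^2+t^2(\sigma^2+s)$. By (\ref{onA}), (\ref{onu}) and the Cauchy--Schwarz inequality,
$$\frac1{\eta(W)}\le\frac3{\eta(G_A)}+\frac4{q\alpha}\le\frac1\theta .$$
Finally, $W^{-1}=(G_A^{-1}\oplus0)+uu^\top/(\sigma^2+s)$, so $\Lambda\|W^{-1}\|\le2^T$.
\end{proof}

In (ii) one may always take $\alpha=1/2$ and any positive $s$ that is at least a median of $\res(S)$. Thus the residual that one Gauss--Seidel step leaves behind plays the role of the noise, even in a consistent system.

\subsection{The size of the rate}

The next result shows that the rate is never much worse than the conditioning suggests, and that it can be far better.

\begin{proposition}\label{size} Let $\lambda_1\ge\cdots\ge\lambda_n$ be the eigenvalues of $G_A$.
\begin{itemize}
\item[(i)] We have $\displaystyle\frac1{\eta(G_A)}\le1+\frac{1-p}p\lambda_{\max}\big(G_A^{-1}\diag(G_A)\big)$.
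\item[(ii)] Let the columns of $U\in\R^{n\times r}$, $1\le r<n$, be orthonormal eigenvectors for $\lambda_1,\ldots,\lambda_r$. If every row of $U$ has squared norm at most $\mu=p^2/(72\log2r)$, then $\eta(G_A)\ge p\lambda_n/(12\lambda_{r+1})$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $D$ be the diagonal projector onto the coordinates in $S\cap[n]$. For (i), use $w_S=Df/p$ in Lemma \ref{basic}(b).

For (ii), let $V$ be $G_A/\lambda_n$ with its last $n-r$ eigenvalues replaced by $1$. By Lemma \ref{basic}(c) it suffices to show that $\eta(V)\ge p/12$. We have $V=I+U\Xi U^\top$ with $\Xi\succeq0$. By the matrix Chernoff bound, the event $\mathcal A=\{U^\top DU\succeq pI/2\}$ fails with probability at most $(2r)^{1-6/p}\le p/16$. Given $f$, put
$$g=\one_{\mathcal A}DU(U^\top DU)^{-1}U^\top(f-Df/p),\qquad w=\one_{\mathcal A}Df/p+g .$$
Then $w$ is supported in $S$, and $U^\top w=U^\top f$ on $\mathcal A$. Moreover,
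$$\E\|g\|^2\le\frac2p\,\E\|U^\top(f-Df/p)\|^2\le\frac{2\mu}{p^2}\|f\|^2\le\frac{\|f\|^2}{16}.$$
Hence $\E f^\top w\ge(1-\frac1{16}-\frac14)\|f\|^2$ and $\E\|w\|^2\le3\|f\|^2/p$. It follows that $\E f^\top Vw\ge\|f\|_V^2/2$ and $\E\|w\|_V^2\le3\|f\|_V^2/p$. Now use (\ref{var}) with $y=Vf$ and the test vector $pw/6$. This gives $y^\top\E V^Sy\ge\frac p{12}\,y^\top V^{-1}y$.
\end{proof}

The decomposition used for (i) is the zero filling of \cite{MN,DS}. To see what it loses, take $G_A=I+t\one\one^\top$, where $\one$ is the vector of ones. This is the Gram matrix of uncorrelated scores with a large common mean. For $n\ge50/p^2$, part (ii) gives $\eta(G_A)\ge p/12$ for every $t\ge0$. A median of $\res(S)$ also stays bounded as $t\to\infty$ with $x_\star$ and $\sigma$ fixed, since one can choose $y$ with $\one^\top y=\one^\top x_\star$. So the error bound of Theorem \ref{main}(ii) does not grow with $t$, and the required number of rows grows like $\log t$, up to a factor $\log\log t$.

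In contrast, let $\widetilde G$ be the debiased zero-filled Gram matrix of all $m$ rows, and let $f=e_1-e_2$. Then $f^\top G_Af=2$. The terms of $f^\top\widetilde Gf$ that are bilinear in the centered mask variables already have variance at least $4(1-p)^2t^2/(p^2m)$. For fixed $p<1$, keeping this variance bounded takes order $t^2$ rows.

\section{Optimality results}

In this section we work in (M2) with $G\succ0$. An {\it estimator} is any measurable, possibly randomized, function of the masks and the observed entries of $k$ rows. With $K_j$ as in (\ref{Kj}), define
$$\Gamma(G)=\frac2{\sigma^2}\sum_{j=1}^n\langle K_j,\cF_G^{-1}K_j\rangle .$$
This does not depend on the choice of the basis $f_j$. The Fisher information for $G$ in one incomplete row is $\cF_G/2$, so $\Gamma(G)/k$ is the Cram\'er--Rao bound for the loss $\Delta_G$.

It is convenient to normalize. The matrix $Q=[f_1,\ldots,f_n,u/\sigma]$ satisfies $Q^\top GQ=I$. In this section we put
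$$P_S=Q^{-1}G^SQ^{-\top},\qquad\cM(H)=\E[P_SHP_S],\qquad E_j=\sym(e_je_d^\top).$$
These differ from the earlier projectors and from $\cM_G$ by an orthogonal change of basis. By Lemma \ref{harris},
\begin{equation}\label{Gam}
\Gamma(G)=2\sum_{j=1}^n\langle E_j,\cM^{-1}E_j\rangle,\qquad n\le\Gamma(G)\le\frac n{\eta(G)^2}.
\end{equation}
For a symmetric $H$ with $\|H\|<1$, let $G(H)=Q^{-\top}(I+H)Q^{-1}$. Write a candidate solution as $\wh x=x_\star+\sigma\sum_j\wh\psi_jf_j$. In these coordinates the solution for $G(H)$ is
$$\psi=(I+H_A)^{-1}H_{[n],d}.$$
Its squared residual is at most $\sigma^2(1+\|H\|)$. Therefore
\begin{equation}\label{loss}
\Delta_{G(H)}(\wh x)\ge\frac{1-\|H\|}{1+\|H\|}\,\|\wh\psi-\psi\|^2 .
\end{equation}

\begin{theorem}\label{sharp} Assume (M2) with $G\succ0$, and let $0<\eps\le1/40$.
\begin{itemize}
\item[(i)] Suppose that $\theta\le\eta(G)$, $2^T\ge\Lambda\|G^{-1}\|$, and (\ref{rows}) holds with $\delta=\eps/k$. Then Algorithm 2 satisfies
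$$\E\min\{\Delta_G(\wh x),1\}\le(1+C\eps)\frac{\Gamma(G)}k .$$
\item[(ii)] Suppose that $k\ge n/(\eps^3\eta(G)^2)$. For every estimator $\wh x$ there is a $G'$ with $(1-\eps)G\preceq G'\preceq(1+\eps)G$ such that, for rows with covariance $G'$,
$$\E\min\{\Delta_{G'}(\wh x),1\}\ge(1-C\eps)\frac{\max\{\Gamma(G),\Gamma(G')\}}k .$$
\end{itemize}
\end{theorem}
\begin{proof}
(i) On the event of Theorem \ref{gram} we have $G\preceq B_{T+1}\preceq(1+39\eps)G$, and so $\eta(B_{T+1})\ge\theta/2$. The last batch has at least $(1-\eps)k$ rows. Apply Lemma \ref{lemfit} to it with $\theta'=\theta/2$, $W=(1+39\eps)G$ and $c_0\gamma=2$. The inequality (\ref{xerr}) holds as before. Hence
$$\E\min\{\Delta_G(\wh x),1\}\le\frac{(1+39\eps)^2}{(1-2\eps)^2(1-\eps)^2}\,\frac{\Gamma(G)}k+\delta .$$
By (\ref{Gam}), $\delta\le\eps\Gamma(G)/k$.

(ii) Write $\eta=\eta(G)$ and $H_j=\cM^{-1}E_j$. Choose the basis $f_j$ so that the positive definite matrix $[\langle E_i,H_j\rangle]$ is diagonal, with entries $c_j$. Put $\bar c=\sum_jc_j=\Gamma(G)/2$.

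Let $H=\sum_jt_jH_j$, where the $t_j$ are independent with densities $s_j^{-1}\cos^2(\pi t/(2s_j))$ on $[-s_j,s_j]$, and $s_j=(\eps kc_j)^{-1/2}$. The Fisher information of the $j$th density is $\pi^2\eps kc_j$. Since $\cM\succeq\eta^2I$,
$$\|H_j\|_\rF^2\le\frac{c_j}{\eta^2},\qquad\|H\|_\rF^2\le\frac1{\eta^2}\sum_jc_jt_j^2\le\frac n{\eps k\eta^2}\le\eps^2 .$$
So $(1-\eps)G\preceq G(H)\preceq(1+\eps)G$. The $j$th entry of $H_{[n],d}$ is $c_jt_j$. Hence $\|\psi\|\le2\eps$ and
\begin{equation}\label{psi}
\frac{\sqrt n}\eta\,\|\psi\|\le\frac{\sqrt n}{\eta(1-\eps)}\sqrt{\frac{\bar c}{\eps k}}\le\frac{\eps\sqrt{\bar c}}{1-\eps}.
\end{equation}

Project $\wh\psi$ onto the ball of radius $2\eps$, and call the result $\widetilde\psi$. Then $\|\widetilde\psi-\psi\|^2\le\min\{\|\wh\psi-\psi\|^2,1\}$. Let $I_j$ be the Fisher information for $t_j$ in the $k$ rows. The multivariate van Trees inequality \cite{GL} states that
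\begin{equation}\label{vt}
\E\|\widetilde\psi-\psi\|^2\ge\frac{\big(\E\sum_j\partial\psi_j/\partial t_j\big)^2}{\sum_j\big(\E I_j+\pi^2\eps kc_j\big)} .
\end{equation}
By Lemma \ref{harris}, $\cF_{G(H)}\preceq(1-\eps)^{-2}\cF_G$. Therefore
$$I_j\le\frac{k\langle H_j,\cM H_j\rangle}{2(1-\eps)^2}=\frac{kc_j}{2(1-\eps)^2}.$$
Also $\partial\psi/\partial t_j=(I+H_A)^{-1}(c_je_j-(H_j)_A\psi)$. Using $\sum_j\|H_j\|_\rF\le\sqrt{n\bar c}/\eta$ and (\ref{psi}), we get
$$\sum_j\frac{\partial\psi_j}{\partial t_j}\ge\frac{\bar c}{1+\eps}-\frac{\|\psi\|}{1-\eps}\sum_j\|H_j\|_\rF\ge(1-3\eps)\bar c .$$
The right side of (\ref{vt}) is thus at least $(1-C\eps)2\bar c/k$. By (\ref{loss}), some $G'=G(H)$ in the support of the prior has expected truncated loss at least $(1-C\eps)\Gamma(G)/k$.

It remains to show that $\Gamma(G')\le(1+C\eps)\Gamma(G)$. In the normalized coordinates, the residual vector of $G'$ is a multiple of $e_d-\psi$, and $\|e_d-\psi\|^2_{I+H}\ge1-\eps$. The vectors $(I+H_A)^{-1/2}e_j$ form an orthonormal basis for $I+H_A$. Also $\cF_{G'}^{-1}\preceq(1+\eps)^2\cF_G^{-1}$. Hence
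$$\Gamma(G')\le\frac{2(1+\eps)^2}{(1-\eps)^2}\sum_j\big\|\cM^{-1/2}\sym(e_j(e_d-\psi)^\top)\big\|_\rF^2\le\frac{2(1+\eps)^2}{(1-\eps)^2}\Big(\sqrt{\bar c}+\frac{\sqrt n}\eta\|\psi\|\Big)^2 .$$
The claim follows from (\ref{psi}).
\end{proof}

Our last result shows that a poor Gauss--Seidel rate is an obstacle for every estimator, and that the order $n/\eta^2$ cannot be improved in general.

\begin{theorem}\label{lower} Assume (M2).
\begin{itemize}
\item[(i)] Let $G\succ0$ be arbitrary and $0<\eps\le1/600$. Suppose that, for every covariance $G'$ with $G/2\preceq G'\preceq2G$, an estimator achieves $\Delta_{G'}(\wh x)\le\eps$ with probability at least $2/3$. Then
$$k\ge\frac1{81\,\eps\,\eta(G)} .$$
\item[(ii)] Fix $p<1$ and $q$, and let the constants depend on them. For all large $n$ and all $\tau\in[e^{-cn},1]$, there is a $G\succ0$ with $c\tau\le\eta(G)\le C\tau$ and $\Gamma(G)\ge cn/\eta(G)^2$. For this $G$, every $k$ and every estimator,
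$$\sup_{G/2\preceq G'\preceq2G}\E\min\{\Delta_{G'}(\wh x),1\}\ge c\min\Big\{1,\frac n{\eta(G)^2k}\Big\}.$$
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $w$ be a unit vector with $\E\|P_Sw\|^2=\eta(G)$. Write $w=w_1g+w_2e_d$, where $g\in\R^n$ is a unit vector and $w_1^2+w_2^2=1$. Put
$$y=w_2g+w_1e_d,\qquad\tau=3\sqrt\eps,\qquad H=\tau(wy^\top+yw^\top).$$
Then $\|H\|\le2\tau\le1/4$ and $H_{[n],d}=\tau g$. So $\|\psi\|\ge4\tau/5=2.4\sqrt\eps$. By (\ref{loss}), success for $G$ forces $\|\wh\psi\|\le\sqrt\eps$, and success for $G(H)$ forces $\|\wh\psi-\psi\|\le1.3\sqrt\eps$. These events are disjoint. Hence the two laws of the data are at total variation distance at least $1/3$. By Pinsker's inequality, their Kullback--Leibler divergence is at least $2/9$.

Given $S$, the divergence for one row is $\frac12\sum_i(\lambda_i-\log(1+\lambda_i))$, where the $\lambda_i$ are the eigenvalues of $P_SHP_S$. This is at most $\frac12\|P_SHP_S\|_\rF^2\le2\tau^2\|P_Sw\|^2$. Therefore $18k\eps\,\eta(G)\ge2/9$.

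(ii) Let $Y$ be a $d\times r$ standard Gaussian matrix, with $r=\lfloor(1-p)n/32\rfloor$. Except with probability $e^{-cn}$, the complement $S^c$ has at least $(1-p)n/2$ elements. The singular values of an $N\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ \cite{DSz}. So, except with probability $e^{-cn}$ over $Y$ and $S$,
$$\|Y\|\le3\sqrt d,\qquad\sigma_{\min}(Y_{S^c,:})\ge c\sqrt n,\qquad\|Y_{d,:}\|\ge c\sqrt n .$$
By Fubini's theorem we can fix $Y$ so that this holds except with probability $e^{-cn}$ over $S$. Let $\Pi$ be the orthogonal projector onto the range of $Y$. For some $c_1>0$ we then have $\|\Pi e_d\|^2\ge c_1$, and $\Pi_{S,S}\preceq(1-c_1)I$ except with probability $e^{-c_1n}$.

Put $G=I-\Pi+\tau\Pi$, with $e^{-c_1n/2}\le\tau\le1$. Since $\tau I\preceq G\preceq I$, we have $\eta(G)\ge\tau\min\{p,q\}$ and $\sigma^2\ge\tau$. Moreover,
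$$\|\cF_G\|\le\E\|G^S\|^2\le c_1^{-2}+e^{-c_1n}\tau^{-2}\le C .$$
The range of $\Pi$ contains $r-1$ orthonormal vectors $g_j$ whose last entry is zero. We may take $f_j=g_j/\sqrt\tau$ for $j<r$. Since $u=\sigma^2G^{-1}e_d$, we have $\|u\|^2/\sigma^2\ge c_1\sigma^2/\tau^2\ge c_1/\tau$. Hence
$$\Gamma(G)\ge\frac c{\sigma^2}\sum_{j<r}\|K_j\|_\rF^2\ge\frac c{2\sigma^2}\sum_{j<r}\|f_j\|^2\|u\|^2\ge\frac{cn}{\tau^2}.$$
With $\eta(G)\ge c\tau$ this gives $\Gamma(G)\ge cn/\eta(G)^2$, and with (\ref{Gam}) it gives $\eta(G)\le C\tau$.

For $k\ge Cn/\eta(G)^2$, the last assertion is Theorem \ref{sharp}(ii) with a small fixed $\eps$. For smaller $k$ it follows because an estimator may ignore rows.
\end{proof}

In the example of (ii), $\|G\|\le1$ and $\|u\|\le\sigma^2/\tau\le1/c_1$. Yet for large $k$ the local minimax value of $\E\|\wh x-x_\star\|_{G_A}^2$ is at least $cn/(\tau k)$, and $\tau$ may be exponentially small. The $O(1/k)$ bound stated for bounded rows in \cite{SBDJ} has a constant that ignores the small singular values. The example shows that no bound of that form, with a constant polynomial in $n$, holds for Gaussian rows of arbitrary covariance.

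\section{Concluding remarks}

We have shown that the block Gauss--Seidel rate controls the cost of missing entries in least squares. It gives upper bounds for fixed matrices and, for Gaussian rows, a lower bound near every nonsingular covariance. For such rows, one polynomial-time method attains the optimal constant after a number of rows that is nearly linear in $n$ when $\eta$ is fixed.

The results have limits. The method works in exact arithmetic with matrices of order $n+1$, so it is more expensive than a stochastic gradient method, and we report no numerical experiments. The factor $T$ in (\ref{rows}) arises because each round uses new rows. In (M1), a trace computation gives $\gamma\ge(n^2-n)/m$, so a bounded $\gamma$ requires a tall matrix. If only $\nu=O(n)$ is known, the threshold (\ref{rows}) is quadratic in $n$. Whether a nearly linear number of rows suffices under that assumption alone is open. Finally, Lemma \ref{harris} uses the independence of the mask entries, and it would be useful to know for which dependent masks it remains true.

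\begin{thebibliography}{99}\small
\bibitem{BDGW} A. Bhattacharyya, C. Daskalakis, T. Gouleakis, and Y. Wang. Learning high-dimensional Gaussians from censored data. arXiv:2504.19446, 2025.
\bibitem{DSz} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In {\it Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366, 2001.
\bibitem{DLR} A. P. Dempster, N. M. Laird, and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. {\it J. Roy. Statist. Soc. Ser. B}, 39:1--38, 1977.
\bibitem{DY} M. Derezi\'nski and J. Yang. Solving dense linear systems faster than via preconditioning. In {\it STOC}, 2024.
\bibitem{DS} K. Du and X.-H. Sun. Stochastic gradient descent for linear least squares problems with partially observed data. arXiv:2007.04617, 2020.
\bibitem{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli}, 1:59--79, 1995.
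\bibitem{GR} R. M. Gower and P. Richt\'arik. Randomized iterative methods for linear systems. {\it SIAM J. Matrix Anal. Appl.}, 36:1660--1690, 2015.
\bibitem{Ha} T. E. Harris. A lower bound for the critical probability in a certain percolation process. {\it Proc. Cambridge Philos. Soc.}, 56:13--20, 1960.
\bibitem{HH} H. O. Hartley and R. R. Hocking. The analysis of incomplete data. {\it Biometrics}, 27:783--823, 1971.
\bibitem{LL} D. Leventhal and A. S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. {\it Math. Oper. Res.}, 35:641--654, 2010.
\bibitem{LW} P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. {\it Ann. Statist.}, 40:1637--1664, 2012.
\bibitem{Lo} K. Lounici. High-dimensional covariance matrix estimation with missing observations. {\it Bernoulli}, 20:1029--1058, 2014.
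\bibitem{MN} A. Ma and D. Needell. Stochastic gradient descent for linear systems with missing data. {\it Numer. Math. Theory Methods Appl.}, 12:1--20, 2019.
\bibitem{MJCFT} L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, and J. A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. {\it Ann. Probab.}, 42:906--945, 2014.
\bibitem{RB} B. M. Risebrow and T. B. Berrett. Semi-supervised linear regression with missing covariates. arXiv:2602.13729, 2026.
\bibitem{RRZ} J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. {\it J. Amer. Statist. Assoc.}, 89:846--866, 1994.
\bibitem{SBDJ} A. Sportisse, C. Boyer, A. Dieuleveut, and J. Josse. Debiasing averaged stochastic gradient descent to handle missing values. In {\it NeurIPS}, 2020. arXiv:2002.09338.
\bibitem{SV} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. {\it J. Fourier Anal. Appl.}, 15:262--278, 2009.
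\bibitem{Tr} J. A. Tropp. User-friendly tail bounds for sums of random matrices. {\it Found. Comput. Math.}, 12:389--434, 2012.
\bibitem{WWBS} Y. Wang, J. Wang, S. Balakrishnan, and A. Singh. Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. {\it J. Multivariate Anal.}, 174:104526, 2019.
\bibitem{Xu} J. Xu. Iterative methods by space decomposition and subspace correction. {\it SIAM Rev.}, 34:581--613, 1992.
\end{thebibliography}

\end{document}
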